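# Counting Kernel Steps in Constraint-Reduced Interior-Point Methods for Linear Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Winternitz, Tits and Absil (J. Optim. Theory Appl., 160(1):127–157, 2014) proposed a constraint-reduced interior-point algorithm that takes a "kernel step" whenever the objective vector lies outside the span of the working constraints. They proved that finitely many such steps occur, and observed that their number tracks a rank deficiency, which never exceeds the number $m$ of dual variables. We study the worst case, assuming primal feasibility, a strictly dual-feasible start, exact arithmetic and fixed algorithm parameters. Under every admissible selection rule, $O(m\log\Gamma)$ bounds the number of consecutive kernel steps, where $\Gamma$ is a scaled initial optimality gap. Under the Most-Active rule, their total number is $O(B\kappa m\log\Gamma)$, where $B$ is the number of basic solutions and $\kappa$ is a condition number. For that rule we give lower bounds that match the first bound up to a constant, and the second up to a constant on one family and up to a polynomial in $m$ on another. In particular, the number of kernel steps can be exponential in the input length with two variables and eight constraints, and exponential in $m$ with $\kappa=O(m^{3/2})$.

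**Key words:** linear optimization, constraint reduction, primal-dual interior-point, rank degeneracy, kernel step, worst-case complexity

**AMS Subject Classification:** 90C51; 90C05; 90C60; 65K05

## 1 Introduction

Constraint-reduced interior-point methods solve linear optimization problems with $m$ variables and $n\gg m$ inequality constraints by building each search direction from a small working set of constraints [TAW06, WNTO12]. The basic choice, called the Most-Active rule, keeps the $M$ constraints of smallest slack. The gradients of these constraints may fail to span $\mathbb R^m$, and the reduced Newton system is then singular.

Two remedies were developed in [WTA14]. The first, Regularized rPDAS, adds a multiple of the identity to the normal matrix, a device later adapted to quadratic optimization in [LT19]. The second, Kernel-Step rPDAS, moves along the projection of the objective vector on the kernel of the working constraints, until a new constraint is close enough to join them. The convergence analysis of the second algorithm rests on the fact that only finitely many kernel steps are taken.

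The proof of that fact is by contradiction and gives no bound. The experiments in [WTA14] suggest a very small one. There, the count is well predicted by the "tube dimension" of the problem, or by the average rank deficiency of $m$ randomly chosen constraints. Both quantities are at most $m$. To our knowledge, the worst-case number of kernel steps has not been investigated.

In this paper we bound that number from above and below. With the constants $B$, $\kappa$ and $\Gamma$ of section 2, under the standing assumption of [WTA14], and for fixed algorithm parameters, the results are as follows.

1. Under every admissible selection rule, a run of consecutive kernel steps has length $O(m\log\Gamma)$. The leading coefficient of our bound is optimal up to a factor $m/(m-1)$ (Theorem 3.3 and Proposition 4.1).
2. Under the Most-Active rule, the total number of kernel steps is $O(B\kappa m\log\Gamma)$ (Theorem 3.4).
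3. Under that rule, for $m=2$ and every fixed $M\ge3$, this bound is attained up to a constant factor on nondegenerate problems with $2M+2$ constraints. The count can thus be exponential in the input length at fixed problem dimensions (Theorem 4.3).
4. Under that rule, with $M=m+1$ and a finite multiplier safeguard $\xi$, the algorithm can be made to follow any tie-free path of Dantzig's simplex rule on a nondegenerate polytope, with one kernel step per pivot. This yields at least $2^{m-1}-1\ge B/2$ kernel steps on problems with $\kappa\le3m^{3/2}$ (Theorem 4.4 and Corollary 4.5).

At every kernel step counted in these lower bounds, the rank deficiency of the working set is exactly one.

The kernel direction is the projected gradient of [Ros60], and zigzagging of feasible-direction methods is a classical concern [Zou60]. Here the regular interior-point steps are an essential part of the zigzag, since the first result limits what kernel steps can do alone. Our last example uses the cube of [KM72]. The ability of affine scaling to follow edge paths was shown in [MS89], and simplex paths were recently embedded in Wolfe's method in [DM26]. The lower bound of [ABGJ18] for path-following methods is of a different kind, since those methods remain polynomial in the input length. The polynomial constraint-reduced algorithm of [PO15] does not prescribe the size of its working set.

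Section 2 recalls the algorithm and defines the constants. Sections 3 and 4 contain the upper and lower bounds. Section 5 treats the regularized algorithm and a selection rule that permits at most $m$ kernel steps, and section 6 concludes.

## 2 Preliminaries

### 2.1 Standing assumption and $Q$-selection rule

Let $A$ be an $m\times n$ matrix with columns $a_i$, let $b\ne0$, and consider the pair

$$
\min\{c^Tx \mid Ax=b,\ x\ge0\},\qquad \max\{b^Ty\mid A^Ty\le c\}. \tag{1}
$$

We write $F$ for the dual feasible set, $s:=c-A^Ty$ for the slack vector, $s_{(j)}$ for its $j$th smallest entry, and $e$ for the vector of ones. Given an index set $Q$, the matrix $A_Q$ consists of the corresponding columns, and $P_Q$ is the orthogonal projector on $\mathcal N(A_Q^T)$. The norm $\|\cdot\|$ is Euclidean.

**Assumption 1.** The primal problem is feasible and the dual problem is strictly feasible.

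This assumption is in force throughout, and $v^*$ denotes the optimal value. Fix $\epsilon\in(0,\infty]$ and an integer $M$, with $m<M<n$, such that at most $M$ constraints are active at any point of $F$. Set

$$\bar s:=\min\{s_{(M)},\epsilon\}.$$

The following restates Rule 4.1 of [WTA14].

**Rule 2.1.** Choose $M$ constraints of smallest slack. Let $Q$ be any set with $|Q|>m$ that contains those among them whose slack is at most $\epsilon$.

The *Most-Active rule* is the case in which $\epsilon=\infty$ and $|Q|=M$. Under Rule 2.1,

$$s_i<\bar s\ \Longrightarrow\ i\in Q. \tag{2}$$

### 2.2 Algorithm details

**Kernel-Step rPDAS** [WTA14, Algorithm 2]

*Input:* $y^0$ with $s^0>0$, and $x^0>0$.

*Parameters:* $\beta,\theta\in(0,1)$, $\bar\chi>0$, $\xi\in(0,\infty]$.

At each iteration, select $Q$ by Rule 2.1 and proceed as follows, with $\Delta s:=-A^T\Delta y$.

**Step 1a (regular step).** If $b\in\mathcal R(A_Q)$, let $\Delta y$ be the least-norm solution of

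$$\sum_{i\in Q}\frac{x_i}{s_i}a_ia_i^T\,\Delta y=b, \tag{3}$$

and set

$$\bar t_d:=\max\{t\in[0,1]\mid s+t\Delta s\ge0\},\qquad t_d:=\max\{\beta\bar t_d,\ \bar t_d-\|\Delta y\|\}.$$

**Step 1b (kernel step).** Otherwise, set $\Delta y:=P_Qb$. Let $\hat\imath$ index the *blocking constraint*, the first one met by the ray from $y$ along $\Delta y$. Choose $t_d$ so that $s_{\hat\imath}+t_d\Delta s_{\hat\imath}=\theta\bar s$.

**Step 2 (updates).** Set $y^+:=y+t_d\Delta y$ and

$$\tilde x_i:=-x_i\Delta s_i/s_i,\qquad \Delta x_i:=\tilde x_i-x_i\qquad(i\in Q). \tag{4}$$

Compute

$$\bar t_p:=\max\{t\in[0,1]\mid x_Q+t\Delta x_Q\ge0\},\qquad t_p:=\max\{\beta\bar t_p,\ \bar t_p-\|\Delta y\|\},$$

and $\phi:=\|\Delta y\|^2+\sum_{i\in Q}\min\{\tilde x_i,0\}^2$. With $\mu^+:=(x_Q^+)^Ts_Q^+/|Q|$, set

$$
x_i^+:=\begin{cases}\max\{\min\{\phi,\xi\},\ x_i+t_p\Delta x_i\},& i\in Q,\\ \min\{\mu^+/s_i^+,\ \bar\chi\},& i\notin Q.\end{cases} \tag{5}
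$$

All operations, including the range test, are taken to be exact, and no stopping criterion is applied. By Lemma 4.8 and Proposition 4.9 of [WTA14], the iteration is well defined, keeps $x$ and $s$ positive, and strictly increases $b^Ty$. At a regular step, (3) and (4) give $A_Q\tilde x_Q=b$.

We denote by $K$ the total number of kernel steps. A *run* is a maximal block of consecutive kernel steps.

### 2.3 Problem constants

A *basic solution* is a solution of $Ax=b$, of any sign pattern, whose support indexes linearly independent columns. Let $B$ be the number of basic solutions and $\omega$ their largest $\ell_1$ norm. Define

$$
\alpha:=\max_i\|a_i\|,\qquad \gamma:=\min\{\|P_Jb\| \mid b\notin\mathcal R(A_J)\},\qquad \kappa:=\frac{\alpha\omega}{\gamma}.
$$

Since $\gamma\le\|b\|\le\alpha\omega$, we have $\kappa\ge1$. The number $\kappa$ does not depend on $c$, and is unchanged when $A$ or $b$ is multiplied by a positive scalar. The remaining data enter through

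$$
\sigma:=\min\Big\{\epsilon,\ \inf_{y\in F}s_{(M+1)}\Big\},\qquad \Gamma:=\max\Big\{2,\ \frac{\alpha\,(v^*-b^Ty^0)}{(1-\theta)\gamma\sigma}\Big\}.
$$

For each set $J$ of $M+1$ constraints, minimizing $\max_{i\in J}s_i$ over $F$ is a solvable linear program. Its value is positive by the choice of $M$, so $\sigma>0$. If $\epsilon=\infty$ and $(A,b,c,y^0)$ is rational with binary length $L$, Cramer's rule gives $\log\Gamma=O(L)$.

## 3 Upper bounds

In this section, the only properties of regular steps that we use are that they preserve strict feasibility and do not decrease the objective.

### 3.1 Consecutive kernel steps

**Lemma 3.1.** *Under Rule 2.1, every kernel step satisfies*

(i) $s_Q^+=s_Q$ *and* $a_{\hat\imath}\notin\mathcal R(A_Q)$;

(ii) $\bar s^+\le\bar s$;

(iii) $b^T(y^+-y)\ge(1-\theta)\gamma\bar s/\alpha$;

(iv) $\sigma\le\bar s\le\Gamma\sigma$.

*Proof.* Claim (i) holds because $A_Q^T\Delta y=0$ and $a_{\hat\imath}^T\Delta y>0$.

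If $\bar s=\epsilon$, then (ii) and the first inequality in (iv) are immediate. Otherwise, $Q$ contains $M$ constraints of slack at most $\bar s$. Their slacks do not change, and $\hat\imath\notin Q$ acquires slack $\theta\bar s$. Hence $s^+_{(M+1)}\le\bar s$, which gives both inequalities.

By (2), $s_{\hat\imath}\ge\bar s$, so

$$t_d\,\alpha\|\Delta y\|\ge t_d|\Delta s_{\hat\imath}|\ge(1-\theta)\bar s.$$

Since $b^T\Delta y=\|\Delta y\|^2\ge\gamma\|\Delta y\|$, claim (iii) follows. The gain in (iii) is at most $v^*-b^Ty^0$, which yields the second inequality in (iv). □

A blocking constraint may leave the working set later in a run. It can do so only after $\bar s$ has dropped by a factor $\theta$, and this limits the number of steps at each scale.

**Lemma 3.2.** *Let $\tau>0$. Suppose that, under Rule 2.1, iterations $k,\dots,k+j-1$ are kernel steps with $\bar s\in(\theta\tau,\tau]$. Then $j\le m-r$, where $r$ is the rank of $\{a_i\mid s_i^k\le\theta\tau\}$.*

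*Proof.* Consider $E:=\{i\mid s_i\le\theta\tau\}$ at any of these iterations. By (2), $E\subseteq Q$, so the members of $E$ keep their slacks. The index $\hat\imath$ joins $E$, since $\theta\bar s\le\theta\tau$. By Lemma 3.1(i), $a_{\hat\imath}\notin\mathcal R(A_E)$. Thus each of the $j$ iterations increases the rank of $A_E$. □

**Theorem 3.3.** *Suppose Assumption 1 holds and Rule 2.1 is used. A run that starts at iteration $k$ has length at most*

$$m\big(1+\log_{1/\theta}(\bar s^k/\sigma)\big)\ \le\ m\big(1+\log_{1/\theta}\Gamma\big).$$

*Proof.* By Lemma 3.1, during the run $\bar s$ is nonincreasing and lies in $[\sigma,\bar s^k]$. This range is covered by $1+\lfloor\log_{1/\theta}(\bar s^k/\sigma)\rfloor$ intervals of the form $(\theta\tau,\tau]$. Apply Lemma 3.2 to each. □

**Remark 1.** Lemma 3.2 accounts for the short initial runs seen in [WTA14] on "tube-in-cube" problems. These consist of bounds $\|y\|_\infty\le R$ and of "tube" constraints of rank $r$; the tube dimension is $m-r$.

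Let $\epsilon=\infty$ and $\bar s^0<R$. Suppose the tube constraints of slack at most $\theta\bar s^0$ have rank $r$ and number fewer than $M-m$. While $\bar s>\theta\bar s^0$ they all lie in $Q$, so kernel steps leave every tube slack unchanged. At most $m$ bounds can have slack below $R$, so $\bar s$ stays above $\theta\bar s^0$. The initial run therefore has at most $m-r$ steps. With uniformly distributed slacks, $M=3m$ and $\theta=1/2$, as in those experiments, about $3m/2$ tube constraints are expected below $\theta\bar s^0$, which fits these hypotheses.

### 3.2 Total number of kernel steps

Regular steps can increase $\bar s$, so the same scale may be visited by many runs. To count these runs, we show that each ends near one of $B$ fixed objective values.

**Theorem 3.4.** *Suppose Assumption 1 holds. Under Rule 2.1, $K\le\Gamma$. Under the Most-Active rule, moreover,*

$$
K\ \le\ B\Big(1+\frac{\kappa}{\theta(1-\theta)}\Big)\,m\big(1+\log_{1/\theta}\Gamma\big). \tag{6}
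$$

*Proof.* By Lemma 3.1, each kernel step gains at least $(1-\theta)\gamma\sigma/\alpha$. This proves the first claim.

For the second, fix $\tau>0$ and consider the runs that contain a step with $\bar s\in(\theta\tau,\tau]$. Call the iterate produced by the last step of such a run its endpoint. By Lemma 3.1(iii) and monotonicity, the objective values at any two endpoints differ by at least $\theta(1-\theta)\gamma\tau/\alpha$.

A regular step is taken from each endpoint $y$, so some basic solution $\hat x$ is supported in the working set at $y$. By Lemma 3.1(ii) and the Most-Active rule, all slacks in that working set lie in $(0,\tau]$. Consequently

$$b^Ty=c^T\hat x-s^T\hat x$$

lies in an interval of length at most $\omega\tau$ that depends only on $\hat x$ and $\tau$. Each of these $B$ intervals contains at most $1+\kappa/(\theta(1-\theta))$ endpoint values.

By Lemma 3.2, each run has at most $m$ steps with $\bar s\in(\theta\tau,\tau]$. Finally, by Lemma 3.1(iv), it takes at most $1+\log_{1/\theta}\Gamma$ values of $\tau$ to cover all kernel steps. □

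For rational data and $\epsilon=\infty$, runs thus have length $O(mL)$, while $K\le2^{O(L)}$.

## 4 Lower bounds

Throughout this section the Most-Active rule is used. The parameters $\beta,\theta,\bar\chi,\xi$ are arbitrary but fixed, except that $\xi<\infty$ is required in section 4.3. All the problems satisfy Assumption 1 and have linearly independent active gradients at every feasible point.

### 4.1 Long runs

**Proposition 4.1.** *Let $m\ge3$ and $M=2m-2$, and consider*

$$\max\{e^Ty\mid y\le0,\ y\le e\},$$

*for which $\sigma=1$. For every $T\ge1$ there is a starting point from which the first $T$ iterations are kernel steps, with*

$$T=(m-1)\log_{1/\theta}(\bar s^0/\sigma)+O(1).$$

*The implied constant depends only on $m$ and $\theta$.*

*Proof.* Let $\rho:=\theta^{-1/(m-1)}$ and

$$r_j:=\frac{\theta}{1-\theta}+\frac{2\rho^{T-j}}{\rho-1}.$$

Then $r_k>r_{k+1}+1$ for $k<T$, and $r_{k+m}=\theta(r_{k+1}+1)$. Start from $y^0:=-(r_0,\dots,r_{m-1})$.

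Suppose $k<T$ and the entries of $-y^k$ are $r_k,\dots,r_{k+m-1}$ in some order. Then $Q$ omits exactly the two constraints on the coordinate equal to $-r_k$, and $\bar s=r_{k+1}+1$. A kernel step along that coordinate replaces $r_k$ by $r_{k+m}$. The claim follows by induction, since $\bar s^0=r_1+1=\Theta(\rho^T)$. □

### 4.2 The tent class of problems

Let $m=2$ and fix $M\ge3$. Fix an integer $W\ge2/\min\{\beta,1-\beta\}$ such that

$$z_*:=2\beta-1+(1-\beta)\theta/W\ne0.$$

At most one value of $W$ is excluded by this condition. Since $1-z_*>1-\beta$ and $1+z_*>\beta$, we have $0<|z_*|<1-2/W$.

Given integers $H\ge N$, set $\nu:=1/N$ and $\Lambda:=N^4H$, and use the coordinates

$$u:=N^3y_1,\qquad h:=-N^3y_2,\qquad z:=u/h.$$

The *tent problem* maximizes $b^Ty:=-h$ subject to $2M+2$ constraints, whose slacks are

$$
\begin{aligned}
&\text{left and right roofs:}&&\Lambda(h+\nu u)+i,\quad \Lambda(h-\nu u)+i\qquad(i=0,\dots,M-1),\\
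&\text{left and right walls:}&&\Lambda W(h+u)+1,\quad \Lambda W(h-u)+1.
\end{aligned} \tag{7}
$$

The data are integers, the unique solution is $y=0$, and $h$ is the objective error.

In this subsection, implied constants depend only on $M$, $W$ and the algorithm parameters. The same holds for the threshold in "$N$ large enough". In particular, neither depends on $H$.

**Lemma 4.2.** *Let $N$ be large enough, let $x>0$ be arbitrary, and suppose $1/H\le h\le1$ and*

$$\nu\le|z|\le1-2/W. \tag{8}$$

*Then the next three iterations are a kernel step and two regular steps. Together they multiply $h$ by a factor in $[1-5\nu,1)$, and afterwards (8) holds again.*

*Proof.* We will see that $h$ changes only by a factor $1+O(\nu)$, so we do not distinguish its successive values inside order estimates. Note that $1/\Lambda=O(\nu^4h)$. After division by $\Lambda h$, the roof slacks are $1\pm\nu z+O(\nu^4)$ and the wall slacks are $W(1\pm z)+O(\nu^4)$. By symmetry, assume $z>0$.

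*First iteration.* By (8), $Q$ consists of the $M$ right roofs. Their common gradient is not parallel to $b$, so a kernel step is taken, with

$$\|\Delta y\|=N^2/\sqrt{1+\nu^2}\ge1.$$

Along the ray, $h-\nu u$ is constant and $u$ decreases. The left wall is met before $u$ has decreased by $2h$, hence before $h$ has decreased by $2\nu h$. All other slacks are then still positive, so the left wall is the blocking constraint. At the new iterate,

$$z=-1+\theta/W+O(\nu). \tag{9}$$

The new working set consists of the left wall, which we index by $w$, and the first $M-1$ left roofs. None of these belonged to the old set. Since $\phi\ge1$, (5) gives $\mu^+=\Omega(\Lambda h)$, and hence $x_i=\Theta(1)$ on the new working set.

*The regular direction.* This working set has rank two. Below, sums range over its roofs. Solving $A_Q\tilde x_Q=b$ gives

$$\sum\tilde x_i=\frac1{\Lambda(1-\nu)},\qquad \tilde x_w=-\frac{\nu}{\Lambda W(1-\nu)}.$$

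The roofs in $Q$ have a common value of $\Delta s_i$, so by (4) each has $\tilde x_i>0$. Put $p:=h+\nu u$ and $q:=h+u$. All slacks in $Q$ are $\Theta(\Lambda h)$, so (4) yields

$$
\Delta q=\Theta\Big(\frac{\nu h}{\Lambda x_w}\Big),\qquad -\Delta p=\Theta\Big(\frac{h}{\Lambda\sum x_i}\Big). \tag{10}
$$

*Second iteration.* By (10), $\Delta p$ and $\Delta q$ are $O(h/\Lambda)$, and $\|\Delta y\|=O(\nu^3h/\Lambda)$. As $t_d\le1$, the step changes $u$ and $h$ by $O(\nu^4h)$. It therefore preserves (9) and the working set.

The primal ratio test is decided by the wall, and $\bar t_p=1-O(1/\Lambda)$. Thus $t_p=\bar t_p-\|\Delta y\|\ge1/2$, and

$$x_w+t_p\Delta x_w=\|\Delta y\|\,|\Delta x_w|=O(\nu^3h/\Lambda).$$

Also, $\phi=O(\nu^2/\Lambda^2)=O(\nu^6h/\Lambda)$. Hence (5) gives

$$x_w^+=O(\nu^3h/\Lambda),\qquad \sum x_i^+\ge t_p\sum\tilde x_i\ge\frac1{2\Lambda}. \tag{11}$$

*Third iteration.* Substituting (11) in (10), we find $\Delta q=\Omega(\nu^{-2})$ and $\Delta p=O(h)$. The slack of the left wall increases. Since

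$$h-u=\frac{2p-(1+\nu)q}{1-\nu},$$

the right wall is met at a step length $O(\nu^2h)$. Up to that point, $p$ changes by $O(\nu^2h)$ and $u$ increases by at most $(2+O(\nu^4))h$. So $h$ decreases by at most $(2\nu+O(\nu^2))h$, and no roof is met.

It follows that $\bar t_d=O(\nu^2)$, whereas $\|\Delta y\|=\Omega(\nu^3\Delta q)=\Omega(\nu)$. Therefore $t_d=\beta\bar t_d$ and, by (9),

$$z^+=z+\beta(1-z)+O(\nu)=z_*+O(\nu).$$

This satisfies (8). The total relative decrease of $h$ is at most $4\nu+O(\nu^2)\le5\nu$. □

The kernel step brings the wall into the working set, as it is designed to do. The next iteration makes the weight of the wall negligible, and the one after that moves away from it.

**Theorem 4.3.** *Let $N$ be large enough and $H\ge N$. Apply Kernel-Step rPDAS with the Most-Active rule to the tent problem, from any $x^0>0$ and any $y^0$ satisfying $h=1$ and (8). Then at least $(N/6)\ln H$ kernel steps are taken from iterates whose objective error is at least $1/H$. Moreover, $\kappa=\Theta(N)$, $\ln\Gamma=\Theta(\ln H)$, and*

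$$K=\Theta(\kappa\ln\Gamma).$$

*Proof.* Lemma 4.2 applies at iteration $3j$ whenever $(1-5\nu)^j\ge1/H$. Since $-\ln(1-5\nu)\le6\nu$ for large $N$, the first claim follows.

The columns of $A$ are $\Lambda N^3(\mp\nu,1)$ and $\Lambda WN^3(\mp1,1)$, and $b=(0,N^3)$. Hence $\alpha=\Theta(\Lambda N^3)$ and $\gamma=\Theta(N^2)$. Expressing $b$ in each pair of nonparallel columns gives $\omega=\Theta(1/\Lambda)$. Thus $\kappa=\Theta(N)$.

On $F$ the wall slacks sum to at least 2, so at most three slacks in (7) are below 1. This gives $\sigma\ge1$, and evaluation at $y=0$ gives $\sigma\le M$. Therefore $\Gamma=\Theta(N^5H)$. Since $B\le(2M+2)^2$, Theorem 3.4 supplies the matching upper bound. □

For $H=N$ and $z^0=1/2$, the input length is $L=O(\log N)$, so $K=2^{\Omega(L)}$. With $M=3$, this happens on a problem with two variables and eight constraints.

### 4.3 The tube-in-polytope class of problems

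Consider a problem $\max\{g^Tw\mid G^Tw\le f\}$, with $g\ne0$, over a polytope in $\mathbb R^d$. Assume it is nondegenerate, i.e., exactly $d$ constraints are active at each vertex. At a vertex with active set $J$, the multipliers $\pi$ solve $G_J\pi=g$. Dantzig's rule follows the edge that releases the constraint with the most negative multiplier. Let $v_0,\dots,v_T$ be a path of this rule that is *tie-free*, in the sense that this constraint is unique at every pivot.

Set $m:=d+1$, $M:=m+1$ and $y=(\hat y,y_m)$, and consider

$$
\max\ Rg^T\hat y\quad\text{s.t.}\quad R^4G^T\hat y\le Rf,\qquad R^4y_m\le i\quad(i=1,2,3). \tag{12}
$$

We call the last three constraints the *tube constraints*. With $w:=R^3\hat y$, the other constraints have slack vector $R(f-G^Tw)$. Let $x^0:=e$. Let $y^0$ be the point with $y_m=0$ at which every constraint active at $v_0$ has slack $3\theta$; it is strictly feasible for large $R$.

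**Theorem 4.4.** *Suppose $\xi<\infty$ and $R$ is large enough. On (12), the first $3T$ iterations of Kernel-Step rPDAS with the Most-Active rule repeat the pattern regular, regular, kernel. At the $k$th kernel step, $1\le k\le T$, the space $\mathcal N(A_Q^T)$ is spanned by $(v_k-v_{k-1},0)$. If $(G,f,g)$ is integer with binary length $L_0$, then $R$ can be an integer with $O(L_0)$ bits.*

*Proof.* Implied constants may depend on $(G,f,g)$ and the algorithm parameters, but not on $R$ or $k$. Let $v:=v_k$ have active set $J$ and multipliers $\pi$. We show by induction that, at iteration $3k$,

(a) $y_m=0$, and $s_i=3\theta+O(kR^{-2})$ for $i\in J$;

(b) $\min\{1,\xi/3,\bar\chi\}\le x_i\le\max\{1,\xi,\bar\chi\}$ for $i\in J$, and $x_i$ has the same value for all $i\in J$ with $\pi_i<0$.

Both hold for $k=0$. We take $R$ so large that errors of size $O(TR^{-2})$ leave the slacks in (a) in $[\theta,3)$. Let $k<T$, and suppose the next pivot releases $j$ and reaches $v':=v_{k+1}$, where $j'$ becomes active.

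*First iteration.* By (a), $w=v+O(1/R)$, so the polytope constraints outside $J$ have slack $\Omega(R)$. Hence $Q$ consists of $J$ and the first two tube constraints, and the step is regular. From $A_Q\tilde x_Q=b$ and (4), we obtain $\Delta y_m=0$, $\tilde x_i=0$ on the tube constraints, and

$$\tilde x_i=R^{-3}\pi_i,\qquad \Delta s_i=-R^{-3}\pi_is_i/x_i\qquad(i\in J). \tag{13}$$

Thus $\Delta s_J=O(R^{-3})$, $\|\Delta y\|=O(R^{-7})$ and $\phi=O(R^{-6})$.

By (b), the primal ratio test is decided by $j$:

$$\bar t_p=\frac{x_j}{x_j+R^{-3}|\pi_j|},\qquad t_p=\bar t_p-\|\Delta y\|.$$

So $x_j^+=O(R^{-6})$. For $i\in J\setminus\{j\}$ with $\pi_i<0$, (b) gives

$$x_i^+\ge x_i+\bar t_p\Delta x_i=\bar t_pR^{-3}(\pi_i-\pi_j).$$

For $i\in J$ with $\pi_i\ge0$, we have $x_i^+\ge(1-\bar t_p)x_i$. Since the path is tie-free, and $1-\bar t_p$ and $1-t_p$ are both $\Theta(R^{-3})$, it follows that

$$x_i^+=\Theta(R^{-3})\qquad(i\in J\setminus\{j\}).$$

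*Second iteration.* The working set is unchanged, and (13) now gives $\Delta s_j=\Omega(R^3)$ and $\Delta s_i=O(1)$ for $i\in J\setminus\{j\}$. Let $\lambda>0$ be the $j$th entry of $f-G^Tv'$. For $\tau\in[0,2]$, the step length $t=\tau R\lambda/\Delta s_j$ is $O(R^{-2})$. It changes the slacks in $J\setminus\{j\}$ by $O(R^{-2})$, and leads to

$$w+t\Delta w=v+\tau(v'-v)+O(1/R).$$

By nondegeneracy, the dual ratio test is therefore decided by $j'$, at $\tau=1+O(1/R)$. We have $\bar t_d=O(R^{-2})$, while $\|\Delta y\|\ge\Delta s_j/\|a_j\|=\Omega(1/R)$. Hence $t_d=\beta\bar t_d$ and

$$w^+=(1-\beta)v+\beta v'+O(1/R).$$

For $i\in J\setminus\{j\}$, both $x_i$ and $\tilde x_i$ are $O(R^{-3})$, so (5) gives $x_i^+\le\xi$.

*Third iteration.* All polytope constraints outside $J\setminus\{j\}$ now have slack $\Omega(R)$. So $Q$ consists of $J\setminus\{j\}$ and the three tube constraints, and $\bar s=3$. The space $\mathcal N(A_Q^T)$ is spanned by $(v'-v,0)$, and $g^T(v'-v)>0$. A kernel step is thus taken. It is blocked by $j'$, whose slack becomes $3\theta$. This proves (a) at $v'$.

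Since $\|\Delta y\|=\Omega(R)$, we have $\phi\ge\xi$. Therefore $x_i^+=\xi$ for $i\in J\setminus\{j\}$. Also $\mu^+\ge\theta\xi$, so $\min\{\xi/3,\bar\chi\}\le x_{j'}^+\le\bar\chi$. The multiplier of $j'$ at $v'$ is positive, because releasing $j'$ leads back to $v$ and lowers the objective. This proves (b) at $v'$.

*Size of $R$.* Apart from the algorithm parameters, the thresholds imposed on $R$ involve a bounded number of sums and products of the following quantities and their reciprocals: $T$; the norms of $G$, $g$ and the $G_J^{-1}$; the nonzero multipliers, multiplier differences and slacks at vertices; and the lengths and objective gains of edges. By Cramer's rule, all of these are $2^{O(L_0)}$. □

**Corollary 4.5.** *Suppose $\xi<\infty$. For every $m\ge2$ there is a problem with $n=2m+1$, at most two nonzeros per column of $A$, integer data of length polynomial in $m$, and $\kappa\le3m^{3/2}$, on which the Most-Active rule with $M=m+1$ gives*

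$$K\ge2^{m-1}-1\ge B/2$$

*from a suitable starting point.*

*Proof.* We use a scaled Klee–Minty cube. With $d=m-1$ and $w_0:=0$, maximize $w_d$ subject to

$$w_{i-1}\le w_i\le3^i-w_{i-1}\qquad(i=1,\dots,d),$$

where both constraints of level $i$ are multiplied by $d+i$. Feasible points satisfy $0\le w_i\le3^i$, so each vertex has exactly one active constraint per level.

Put $\eta_i=1$ if the upper constraint is active and $\eta_i=0$ otherwise, and let $\zeta_i:=(\eta_i+\dots+\eta_d)\bmod2$. Back substitution shows that the multiplier at level $i$ is $-(-1)^{\zeta_i}/(d+i)$. Dantzig's rule thus selects, without ties, the least $i$ with $\zeta_i=0$. The pivot flips $\zeta_1,\dots,\zeta_i$, which adds one to $\sum_i\zeta_i2^{i-1}$. From $w=0$ there are $2^d-1$ pivots, and Theorem 4.4 applies.

To compute $B$ and $\kappa$, divide $A$ by $R^4$ and $b$ by $R$, so that $b$ is the $d$th unit vector. No basic solution uses a tube column. For $d\ge2$, a basic solution either uses exactly the two columns of level $d$, or uses one of them and leaves the same problem at level $d-1$. Hence $B_d=2B_{d-1}+1$ with $B_1=2$, and

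$$B=3\cdot2^{d-1}-1\le2(2^d-1).$$

Orthogonality to a column of $A$ is an equation of the form $q_{i-1}=\pm q_i$ or $q_i=0$. Such equations are preserved when each entry of $q$ is replaced by its sign. So, whenever $b\notin\mathcal R(A_J)$, there is $q\in\{0,\pm1\}^m$ with $A_J^Tq=0$ and $b^Tq=1$. This gives $\gamma\ge m^{-1/2}$.

Now let $\hat x$ be a basic solution with support $J$, and apply the same observation to $J\setminus\{i\}$ for $i\in J$. We get $\hat x_i\,a_i^Tq=1$. A nonzero value of $a_i^Tq$ exceeds $d$ in magnitude, and $|J|\le d$, so $\omega\le1$. Since $\alpha\le2\sqrt2\,d$, the bound on $\kappa$ follows. □

On this family, (6) exceeds the true count by a factor at most polynomial in $m$.

## 5 Extensions

### 5.1 Regularized rPDAS

Regularized rPDAS [WTA14, Algorithm 1] uses Step 1a at every iteration, with $\delta I$ added to the matrix in (3). Here $\delta^0=\bar\delta$ and $\delta^+=\min\{\phi,\bar\delta\}$, for a fixed $\bar\delta>0$. When $b\notin\mathcal R(A_Q)$, its direction aligns with the kernel direction as $\delta\to0$. Its step length, however, does not force the blocking constraint below $\bar s$, and the polynomial bound of Theorem 3.3 fails.

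**Proposition 5.1.** *Let $N$ be large enough and $H\ge N$. Apply Regularized rPDAS with the Most-Active rule to the tent problem, from $x^0=e$ and $(u,h)=(\beta,1)$. At every iteration $k\le(N/4)\ln H$, we have $b\notin\mathcal R(A_Q)$ and $h\ge1/H$.*

*Proof.* The map $z\mapsto\beta-(1-\beta)z$ is a contraction whose fixed point is the midpoint of $Z:=[\beta^2/(2-\beta),\beta]$. It therefore maps $Z$ into its interior. We show that, while $h\ge1/H$, each iteration preserves the conditions $|z|\in Z$ and $x_i=\Omega(1)$ for all roofs.

Assume $z>0$. Since (8) holds, $Q$ consists of the right roofs. Let $a$ be their gradient, and let $\psi:=\sum_{i\in Q}x_i/s_i=\Omega(1/(\Lambda h))$. Then

$$\Delta y=\frac{P_Qb}{\delta}+\frac{b-P_Qb}{\psi\|a\|^2+\delta}.$$

The first term has norm $\Omega(N^2)$ and the second has norm $O(\nu^3h/\Lambda)$. Thus $\Delta u=-\Omega(N^5)$ and $\Delta(h-\nu u)=O(h/\Lambda)$.

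The left wall is met first, at $\bar t_d=O(\nu^5)$. So $t_d=\beta\bar t_d$, and

$$z^+=-\big(\beta-(1-\beta)z\big)+O(\nu),\qquad h^+\ge(1-3\nu)h.$$

In particular $|z^+|\in Z$. Since $\phi\ge1$ and all roof slacks are $\Theta(\Lambda h)$, (5) gives $x_i^+=\Omega(1)$ for all roofs, with a constant independent of $x$. The count follows from $-\ln(1-3\nu)\le4\nu$. □

### 5.2 Retaining the blocking constraints

In each example of section 4, blocking constraints enter the working set and are later dropped. If they are kept, the rank argument familiar from the purification of a feasible point to a vertex applies.

**Proposition 5.2.** *Let each working set consist of $M$ most-active constraints and the blocking constraints of all earlier kernel steps. This selection obeys Rule 2.1, and under Assumption 1 it gives $K\le m$ and $|Q|\le M+m$.*

*Proof.* Rule 2.1 allows additional constraints. By Lemma 3.1(i), the gradient of each blocking constraint lies outside the span of the earlier ones. □

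The convergence theorems of [WTA14] hold for every selection that obeys Rule 2.1, so they cover this one under their original hypotheses. Proposition 5.2 gives no bound on the number of regular steps.

## 6 Concluding Remarks

Under the Most-Active rule, the worst-case number of kernel steps is not controlled by rank deficiency. Each run has length polynomial in the input size, but the number of runs can be exponential for two separate reasons. The objective vector can be close to the span of a rank-deficient working set, which is measured by $\kappa$. The iterates can also visit many vertices, which is measured by $B$.

We showed that (6) is sharp up to a constant for $m=2$ and fixed $M$, and up to a polynomial in $m$ on a well-conditioned family. We have not shown that all its factors can be attained simultaneously. The examples rely on exact arithmetic and deliberate scaling, so they do not indicate how often such behavior occurs in practice. Retaining the blocking constraints limits the number of kernel steps to $m$, at the price of at most $m$ additional working constraints.

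## References

[ABGJ18] X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig, *Log-barrier interior point methods are not strongly polynomial*, SIAM Journal on Applied Algebra and Geometry **2** (2018), 140–178.

[DM26] Y. Disser and N. Mosis, *Wolfe's minimum-norm-point method generalizes the simplex method*, arXiv:2611.12680, 2026.

[KM72] V. Klee and G. J. Minty, *How good is the simplex algorithm?*, Inequalities III, Academic Press, 1972, 159–175.

[LT19] M. P. Laiu and A. L. Tits, *A constraint-reduced MPC algorithm for convex quadratic programming, with a modified active set identification scheme*, Computational Optimization and Applications **72** (2019), 727–768.

[MS89] N. Megiddo and M. Shub, *Boundary behavior of interior point algorithms in linear programming*, Mathematics of Operations Research **14** (1989), 97–146.

[PO15] S. Park and D. P. O'Leary, *A polynomial time constraint-reduced algorithm for semidefinite optimization problems*, Journal of Optimization Theory and Applications **166** (2015), 558–571.

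[Ros60] J. B. Rosen, *The gradient projection method for nonlinear programming. Part I. Linear constraints*, Journal of the Society for Industrial and Applied Mathematics **8** (1960), 181–217.

[TAW06] A. L. Tits, P.-A. Absil, and W. P. Woessner, *Constraint reduction for linear programs with many inequality constraints*, SIAM Journal on Optimization **17** (2006), 119–146.

[WNTO12] L. B. Winternitz, S. O. Nicholls, A. L. Tits, and D. P. O'Leary, *A constraint-reduced variant of Mehrotra's predictor-corrector algorithm*, Computational Optimization and Applications **51** (2012), 1001–1036.

[WTA14] L. B. Winternitz, A. L. Tits, and P.-A. Absil, *Addressing rank degeneracy in constraint-reduced interior-point methods for linear optimization*, Journal of Optimization Theory and Applications **160** (2014), 127–157. Statement numbers refer to the preprint of November 13, 2012.

[Zou60] G. Zoutendijk, *Methods of feasible directions*, Elsevier, 1960.
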